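# Fusion of Belief Functions on Networks: An Approximation Dichotomy for Lower Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper will study how accurately credal sets can be fused in polynomial time when the output must contain every possible Bayesian posterior. Each of $N$ sources reports a Dempster-Shafer model, listed by its focal sets, about some variables of a network of non-negative tables. The layout of the network is fixed and the domain sizes are unbounded. Accuracy is the factor by which the worst-case odds against a complete assignment are overstated.

Assuming $P\ne NP$, a constant factor is achievable if and only if, for every two sources, their shared variables separate their remaining variables. The approximation threshold then lies between $K$ and $K^2$, for an explicit branching number $K\le 2^{N-1}$. When all sources report on one variable, the threshold is exactly $N$. The algorithm is deterministic, and it applies to all 2-monotone credal sets whose upper probabilities can be evaluated efficiently, including probability intervals.

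## I. Introduction

Independent probability distributions over a hypothesis are fused by multiplying them and renormalizing. When each source supplies a credal set, every choice of one distribution per source gives a possible posterior [2]. Eastwood and Yanushkevich [1] call the requirement that all of these posteriors be retained the "containment property", and they show that Dempster's rule violates it.

Two replacements for Dempster's rule are offered in [1]. The first needs exact solutions of an "optimum sum of products" problem. The second is a closed formula with no accuracy guarantee. Better algorithms and an extension to networks are left as future work. The underlying question is how much accuracy must be given up to have both containment and tractability.

The literature on credal networks does not settle this question. Exact inference is NP-hard even on trees [5]. The approximation scheme of [4] needs bounded domain sizes, and the iterative method of [3] gives inner approximations, which need not satisfy containment.

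The closest earlier result is due to Cardinal and Dumeunier [6]. In the present language, they treat $N$ *identical* Dempster-Shafer models on one variable. They show that a greedy algorithm maximizes the sum of products within a factor $N$ and, using [7], that no smaller factor is possible unless $P=NP$. The single-variable lower bound below is therefore theirs. Their greedy method fails for two different sources (Section V-F). A second known case, with one submodular function and $N-1$ matroids, is the factor $N$ of Fisher, Nemhauser and Wolsey [8]. The algorithm below builds on the exchange arguments used for such problems. Its guarantees weight value and cost separately, as in [9].

The separation condition comes from database theory. It extends the hierarchical queries of [10], and it is the absence of a "non-hierarchical path" in the sense of [11], where it governs the exact computation of Shapley values. Exact maximization for hierarchical queries under a single cardinality budget is studied in [12]. Here the condition will mark the boundary of constant-factor approximation.

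Section II will list the contributions. Section III will give the definitions and the main theorem. Section IV will reduce fusion to an optimization problem, and Section V will solve that problem approximately. The hardness proofs are in the Appendix.

## II. Contributions

- **A dichotomy.** Assuming $P\ne NP$, every fixed layout is classified according to whether the odds against complete assignments can be bounded within a constant factor in polynomial time.
- **An algorithm with the optimal factor for general fusion.** For $N$ arbitrary Dempster-Shafer models over $M$ hypotheses, the odds against each hypothesis are bounded within a factor $N+\varepsilon$. The closed formula of [1] can lose a factor of order $M^{1-1/N}$.
- **Bounds for sources at different levels of detail.** For every separated layout, a recursive exchange algorithm and a mixed-norm hardness argument give bounds in terms of the same branching number.

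## III. Background

The following notation will be used:

- $\mathrm{Val}(X)$ is the set of assignments to a set of variables $X$.
- For a vector $x$ and a set $J$, $x(J)=\sum_{e\in J}x(e)$. The unit vector at $e$ is $\mathbf 1_e$.
- For a polynomial $G$, $\widehat G=G-G(0)$.

### A. Credal sets and polymatroids

**Definition 1.** A credal set over a finite set $C$ is **2-monotone** if it equals
$$\{x\ge0:\ x(C)=1,\ x(J)\le f(J)\text{ for all }J\subseteq C\},$$
where $f$ is non-decreasing and submodular, $f(\emptyset)=0$ and $f(C)=1$.

It will always be assumed that $f$ can be evaluated in polynomial time, and that a common denominator of its values is part of the input. This covers Dempster-Shafer models listed by their focal sets and rational masses, where $f=\mathrm{Pl}$. It also covers probability interval distributions [13].

For a non-decreasing submodular $f$ with $f(\emptyset)=0$, the **polymatroid** of $f$ is $P=\{x\ge 0: x(J)\le f(J)\text{ for all }J\}$. Three standard facts will be needed [14], [15]:

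- **(P1)** For $u\ge0$, every maximal vector of $\{z\in P:z\le u\}$ has total $\min_J\,[f(J)+u(C\setminus J)]$.
- **(P2)** If $f$ is integer valued, the vertices of $P$ are integer vectors.
- **(P3)** For $z\in P$, the largest feasible increase of $z(e)$ is $\min_{J\ni e}[f(J)-z(J)]$, which can be computed in polynomial time.

### B. The fusion problem

**Definition 2.** A **layout** consists of a finite set of variables $V$, non-empty source scopes $X_1,\dots,X_N\subseteq V$, and any number of table scopes. Every variable lies in some scope. An **instance** lists a finite domain for each variable, an arbitrary non-negative rational table on each table scope, and a 2-monotone credal set $S_i$ over $\mathrm{Val}(X_i)$ with upper probability $f_i$.

The tables may hold conditional probabilities and likelihoods of observations. For $\omega\in\mathrm{Val}(V)$, let $w(\omega)$ be the product of the tables, and let $\omega_i$ be the restriction of $\omega$ to $X_i$. A choice of distributions $x_i\in S_i$ gives
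$$v_\omega(x)=w(\omega)\prod_{i=1}^N x_i(\omega_i),\qquad Z(x)=\sum_\omega v_\omega(x).$$
If $Z(x)>0$, the posterior is $v(x)/Z(x)$. At least one such choice is assumed to exist. With one variable and no tables, this is the "general fusion" of [1].

For $h\in\mathrm{Val}(V)$, the lower posterior and the worst-case odds against $h$ are
$$l(h)=\inf_{x:\,Z(x)>0}\frac{v_h(x)}{Z(x)},\qquad \mathrm{Odds}(h)=\frac{1-l(h)}{l(h)}\in[0,\infty].$$

**Definition 3.** For $\rho\ge1$, a fusion approach is **$\rho$-tight** if for each $h$ it returns $B(h)$ with
$$\mathrm{Odds}(h)\le B(h)\le\rho\cdot\mathrm{Odds}(h).$$

Placing mass $1/(1+B(h))$ on each $\{h\}$, and the remainder on $\mathrm{Val}(V)$, gives a Dempster-Shafer model with the containment property. It understates each $l(h)$ by a factor of at most $\rho$. It also overstates the worst-case error probability $1-l(h)$ by a factor of at most $\rho$.

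> **Example.** Let the hypotheses be $h$ and the points of the $N$-dimensional projective space over $\mathbb F_q$. Each source puts mass $1/2$ on $\{h\}$ and spreads the other $1/2$ evenly over the hyperplanes. A point lies on less than a fraction $1/q$ of the hyperplanes, so $\mathrm{Odds}(h)\le q^{1-N}$.
>
> Any $N$ hyperplanes meet, so approach 2 of [1] for Dempster-Shafer models returns $\mathrm{Bel}(\{h\})=1/2$, which corresponds to odds of $1$. The loss is at least $q^{N-1}$, which is of order $M^{1-1/N}$.

### C. Separated layouts

Two variables are adjacent if some source scope or table scope contains both.

**Definition 4.** A layout is **separated** if, for all $i\neq j$, every path from $X_i\setminus X_j$ to $X_j\setminus X_i$ meets $X_i\cap X_j$.

For a variable $z$, let $\mathrm{src}(z)=\{i:z\in X_i\}$. In a separated layout, any two of these sets are nested or disjoint. Otherwise there would be adjacent variables $z\in X_i\setminus X_j$ and $z'\in X_j\setminus X_i$.

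The non-empty sets $\mathrm{src}(z)$ and the singletons $\{i\}$ therefore form a forest under inclusion. Each internal node $I$ is partitioned by its $k(I)\ge2$ children. Define
$$K=\prod_{I\text{ internal}}k(I),\qquad t=\text{the number of internal nodes that are not roots}.$$
Since $\sum_I(k(I)-1)\le N-1$, these satisfy $2^t\le K\le 2^{N-1}$.

**Theorem 1.** *Fix a layout.*

*(a) If it is separated, then for every $\varepsilon>0$ there is a deterministic $(2^tK+\varepsilon)$-tight approach. Its running time is polynomial in the input length and $1/\varepsilon$.*

*(b) If it is separated and $P\ne NP$, no polynomial-time approach is $\rho$-tight for a constant $\rho<K$.*

*(c) If it is not separated and $P\neq NP$, no polynomial-time approach is $\rho$-tight for any constant $\rho$.*

*Parts (b) and (c) hold even when all sources are Dempster-Shafer models listed by their focal sets.*

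> **Example.** If all sources have the same scope, then $K=N$ and $t=0$, so the threshold is exactly $N$.
>
> If one sensor reports on the class of an object, and two report on its class and model jointly, then $K=4$ and $t=1$. The threshold lies between 4 and 8.
>
> If two sensors report on two different variables that are joined by a table, no constant factor is achievable.

## IV. Reduction to a Sum of Products

Throughout Sections IV and V, the layout is separated.

### A. Nested polynomials

**Definition 5.** A **nested polynomial** of type $\{i\}$ is an affine function of $x_i$ with non-negative coefficients. For an internal node $I$, a nested polynomial of type $I$ has the form
$$G=\sum_{a=1}^m G_a,\qquad G_a=\prod_{I'\text{ a child of }I}G_{a,I'},$$
where $G_{a,I'}$ is nested of type $I'$, and no coordinate $x_i(e)$ occurs in two different summands.

**Lemma 1.** *$Z$ is a product of nested polynomials, one for each root of the forest. This form can be computed in polynomial time.*

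*Proof.* Suppose that the variables in a set $W$ have been given values. Link two factors (tables or sources) if they share a variable outside $W$, and call the connected classes groups. The sum over the remaining variables is a product of one sum per group. By separation, sources $i$ and $j$ are in different groups whenever $X_i\cap X_j=W$. Groups without sources give constants, which can be absorbed into another factor.

Start with $W=\emptyset$. Sources under different roots have disjoint scopes, while sources under the same root share a variable. So each group that has sources has exactly those of one root.

Write $W_I=\bigcap_{i\in I}X_i$. Consider a group whose sources form a node $I$, where $W$ is the corresponding set for the parent of $I$, or is empty if $I$ is a root. If $I=\{i\}$, the sum of the group is linear in $x_i$.

Otherwise, take as the outermost sum the one over assignments $a$ to $W_I\setminus W$. Two sources in different children of $I$ share exactly $W_I$. Two sources in the same child share a variable outside $W_I$. Each summand thus splits into one group per child, and induction applies. Different values of $a$ use different coordinates, because $W_I\subseteq X_i$ for all $i\in I$.

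The number of variables is fixed, so all coefficients can be found by enumeration. ∎

### B. Lower probability bounds

Fix $h$. Let $C_i=\mathrm{Val}(X_i)\setminus\{h_i\}$, let $b_i=1-f_i(C_i)$, and let $P_i$ be the polymatroid of $f_i$ restricted to $C_i$. Every $x_i\in S_i$ has $x_i(h_i)\ge b_i$, and its restriction to $C_i$ lies in $P_i$.

Conversely, every $y\in P_i$ is dominated on $C_i$ by a member of $S_i$ that has the value $b_i$ at $h_i$. To see this, raise $y$ to a maximal $y'\in P_i$, which has total $f_i(C_i)$ by (P1). For $J\subseteq C_i$, submodularity gives
$$y'(J)+b_i\le f_i(J)+1-f_i(C_i)\le f_i(J\cup\{h_i\}).$$

Zero values are removed first. Call $\omega$ possible if $w(\omega)\prod_i f_i(\{\omega_i\})>0$.

- If $w(h)=0$, then $l(h)=0$.
- If $b_i=0$ and some possible $\omega$ has $\omega_i\ne h_i$, then some choice has $v_\omega>0$ and $x_i(h_i)=0$. Again $l(h)=0$.
- If $b_i=0$ and every possible $\omega$ has $\omega_i=h_i$, then $x_i(h_i)$ cancels from every posterior. So $S_i$ may be replaced by the point mass at $h_i$.

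It may now be assumed that $v_*=w(h)\prod_i b_i>0$. Each ratio
$$\frac{v_\omega}{v_h}=\frac{w(\omega)}{w(h)}\prod_{i:\,\omega_i\neq h_i}\frac{x_i(\omega_i)}{x_i(h_i)}$$
is non-increasing in $x_i(h_i)$ and non-decreasing in the other coordinates. Let $F$ be $Z$ with $b_i$ substituted for each $x_i(h_i)$. Then
$$\mathrm{Odds}(h)=\frac{F(0)-v_*+\max_{y\in\prod_i P_i}\widehat F(y)}{v_*},\qquad F(0)\ge v_*. \tag{1}$$

The substitution preserves the form in Lemma 1. Rescale the coordinates so that each $f_i$ is integer valued. Then multiply all affine pieces by one common denominator, so that their coefficients are integers. This changes $F$ by a known positive factor. Since $F$ is affine in each source, (P2) shows that the maximum in (1) is attained at an integer vector.

## V. The Fusion Algorithm

The algorithm repeatedly moves mass into one summand of a nested polynomial. The displaced mass is paid for at prices given by the gradient. Choosing a good move is a smaller problem of the same kind, with these payments included.

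### A. Deposits

Let $P$ be the polymatroid of an integer valued $f$ on $C$. A **deposit** $d$ has a location $e_d\in C$, an integer size $u_d\ge0$ and a rational unit price $p_d\ge0$. For a list of deposits and $\xi\in P$, define
$$R(\xi)=\max\Big\{\sum_d p_dz_d:\ 0\le z_d\le u_d,\ \ \xi+\sum_d z_d\mathbf 1_{e_d}\in P\Big\},$$
$$L(\xi)=R(0)-R(\xi).$$
Thus $L(\xi)$ is the value that must be discarded to make room for $\xi$. It is non-negative and non-decreasing.

**Lemma 2.** *For integer $\xi$, the value $R(\xi)$ and an integer optimal $z$ can be computed in polynomial time. If $\xi,\xi'\ge0$ and $\xi+\xi'\in P$, then*
$$L(\xi)+L(\xi')\le L(\xi+\xi').$$

*Proof.* For $\tau\ge0$, put $u^\tau=\sum_{d:\,p_d>\tau}u_d\mathbf 1_{e_d}$ and
$$r_\tau(\xi)=\min_J\,[f(J)-\xi(J)+u^\tau(C\setminus J)].$$
By (P1) applied to $\xi+u^\tau$, every feasible $z$ has $\sum_{d:\,p_d>\tau}z_d\le r_\tau(\xi)$.

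Process the deposits in order of decreasing price, and use (P3) to keep as much of each as possible. Once those with price above $\tau$ have been processed, the current vector is maximal in $P$ below $\xi+u^\tau$. Equality therefore holds for every $\tau$. Hence this integer solution is optimal, and $R(\xi)=\int_0^\infty r_\tau(\xi)\,d\tau$.

Let $J$ and $J'$ attain $r_\tau(\xi)$ and $r_\tau(\xi')$. Use $J\cup J'$ to bound $r_\tau(\xi+\xi')$, and $J\cap J'$ to bound $r_\tau(0)$. Submodularity and $\xi(J)+\xi'(J')\le(\xi+\xi')(J\cup J')$ give
$$r_\tau(\xi)+r_\tau(\xi')\ge r_\tau(\xi+\xi')+r_\tau(0).$$
Integrating over $\tau$ completes the proof. ∎

Each routine below receives a polynomial $G$, a multiplier $\mu\ge0$, and one deposit list for each source of $G$. The lists define functions $R_i$ and $L_i$. A routine has **guarantee** $(\alpha,\beta)$, with $\alpha,\beta_i\in(0,1]$, if it always returns an integer $\xi\in\prod_i P_i$ such that
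$$\mu\widehat G(\xi)-\sum_i L_i(\xi_i)\ \ge\ \alpha\mu\widehat G(y)-\sum_i\beta_iL_i(y_i) \tag{2}$$
for all integer $y\in\prod_iP_i$. A rational $\delta\in(0,1)$ is fixed throughout.

### B. One source

Let $\widehat G=\sum_e g_ex_i(e)$. For each $e$, add a deposit at $e$ with size $f_i(\{e\})$ and price $\mu g_e$. Solve the enlarged deposit problem at $0$, and return the amounts kept from the added deposits. This maximizes $\mu\widehat G+R_i$, so the guarantee is $(1,1)$.

### C. Products

**Lemma 3.** *Let $G=G_1G_2$, where the factors have disjoint sets of sources, and have routines with coefficients $\alpha_1$ and $\alpha_2$. Then $G$ has a routine with $\alpha=(1-\delta)\alpha_1\alpha_2$ in which every $\beta_i$ is unchanged.*

*Proof.* Let $c_j=G_j(0)$. Try $s=0$, and every $s=(1-\delta)^{-r}$ with $r=0,1,\dots$, up to the value of $\widehat G_2$ at the vector with entries $f_i(\{e\})$. For each $s$:

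1. Solve $G_1$ with multiplier $\mu(c_2+\alpha_2s)$. Let $u_1$ be the resulting value of $\widehat G_1$.
2. Solve $G_2$ with multiplier $\mu(c_1+u_1)$. Let $u_2$ be the resulting value of $\widehat G_2$.

Return the pair of solutions that maximizes the left side of (2).

Fix $y$, and put $g_j=\widehat G_j(y)$. Since $g_2$ is an integer, some trial has $(1-\delta)g_2\le s\le g_2$. In that trial, let $\ell_j$ and $\Lambda_j$ be the sums of $L_i(\xi_i)$ and of $\beta_iL_i(y_i)$ over the sources of $G_j$. Applying (2) to $G_2$ and then to $G_1$ gives
$$\begin{aligned}
\mu\widehat G(\xi)-\ell_1-\ell_2&=[\mu(c_1+u_1)u_2-\ell_2]+\mu c_2u_1-\ell_1\\
&\ge\alpha_2\mu c_1s-\Lambda_2+[\mu(c_2+\alpha_2s)u_1-\ell_1]\\
&\ge\alpha_2\mu c_1s+\alpha_1\mu(c_2+\alpha_2s)g_1-\Lambda_1-\Lambda_2\\
&\ge(1-\delta)\alpha_1\alpha_2\,\mu\,(c_1g_2+c_2g_1+g_1g_2)-\Lambda_1-\Lambda_2 .
\end{aligned}$$
Finally, $c_1g_2+c_2g_1+g_1g_2=\widehat G(y)$. ∎

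### D. Sums

Let $G=\sum_{a=1}^mG_a$ be nested. Suppose that the summands have a routine `PRODUCT` with guarantee $(\alpha',\beta')$, where $\sum_i\beta'_i=k$. Put
$$\nu=\mu/2,\qquad \Phi(x)=\nu\widehat G(x)-\sum_iL_i(x_i).$$
The routine for $G$ is as follows.

```
x ← 0
repeat ⌈m/δ⌉ times
    p ← ν ∇G(x)
    // The current solution is treated as a set of deposits.
    lists' ← the input lists, plus a deposit at e with size x_i(e)
             and price p_i(e), for every source i and coordinate e
    for a = 1 to m
        ξ ← PRODUCT(G_a, ν, lists')
        x' ← the amounts of the added deposits that are kept
             when Lemma 2 is applied to lists' and ξ
        candidate[a] ← x' + ξ
    x ← the candidate with the largest Φ
return the visited x with the largest G(x)
```

**Lemma 4.** *The returned $x$ has $\Phi(x)\ge0$. For every integer $y\in\prod_iP_i$, it also satisfies*
$$k\nu\widehat G(x)\ge(1-\delta)T,\qquad\text{where } T=\alpha'\nu\widehat G(y)-\sum_i\beta_i'L_i(y_i). \tag{3}$$
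*Consequently, the routine has guarantee $\big((1-\delta)\alpha'/(2k),\ \beta'/k\big)$.*

*Proof.* Consider one round that starts at $x$. Let $R_i'$ and $L_i'$ refer to the enlarged lists, and put
$$\sigma_i=R_i'(0)-p_i\cdot x_i-R_i(x_i).$$
Keeping all of the added deposits is feasible, so $\sigma_i\ge0$.

Each candidate $x'+\xi$ is a feasible integer vector. Since $G$ has non-negative coefficients and $0\le x'\le x$,
$$\nu G(x'+\xi)\ge\nu G(x')+\nu\widehat G_a(\xi)\ge\nu G(x)-p\cdot(x-x')+\nu\widehat G_a(\xi).$$
The old deposits that are kept fit alongside $x'+\xi$, so $R_i(x_i'+\xi_i)\ge R_i'(\xi_i)-p_i\cdot x_i'$. Adding these inequalities gives
$$\Phi(x'+\xi)-\Phi(x)\ge\sum_i\sigma_i+\nu\widehat G_a(\xi)-\sum_iL_i'(\xi_i). \tag{4}$$
The guarantee of `PRODUCT`, applied with the comparison vector $0$, shows that (4) is non-negative. So $\Phi$ never falls below its initial value $0$.

Now let $y^a$ be the restriction of $y$ to the coordinates of $G_a$. Then $\sum_ay^a\le y$, and Lemma 2 gives
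$$\begin{aligned}
\sum_aL_i'(y_i^a)\le L_i'(y_i)&\le\sigma_i+p_i\cdot x_i+R_i(x_i)-R_i(y_i)\\
&\le\sigma_i+\nu\widehat G(x)+L_i(y_i).
\end{aligned} \tag{5}$$
The second step uses $R_i'\ge R_i$. The third uses $R_i(x_i)\le R_i(0)$ and $p_i\cdot x_i\le\nu\widehat G(x)$. The latter holds because $G$ is affine in $x_i$ and has non-negative coefficients.

Let $\Delta$ be the gain in $\Phi$ during the round. Apply the guarantee of `PRODUCT` to (4) with the comparison vector $y^a$, sum over $a$, and use (5). Since $\beta_i'\le1\le m$, the terms $\sigma_i$ have a non-negative total. Hence
$$m\Delta\ge T-k\nu\widehat G(x).$$

If $T\le0$, then (3) is immediate. Suppose that $T>0$ and that no visited point satisfies (3). Then every round gains more than $\delta T/m$. The last point has $\nu\widehat G\ge\Phi\ge T$, which is a contradiction. This proves (3).

Finally,
$$\mu\widehat G(x)-\sum_iL_i(x_i)=\nu\widehat G(x)+\Phi(x)\ge(1-\delta)T/k,$$
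which implies the stated guarantee. ∎

### E. Proof of Theorem 1(a)

Build the routines from the leaves of the forest upward. The weights $\beta_i$ sum to 1 at a leaf. A product over $k(I)$ children has weights that sum to $k(I)$, and Lemma 4 brings this sum back to 1. Each internal node therefore multiplies the product of its children's coefficients $\alpha$ by
$$\frac{(1-\delta)^{k(I)}}{2k(I)}.$$

Solve each root with $\mu=1$ and empty lists. Then $L_i=0$, so at an internal root (3) gives $\widehat G(x)\ge(1-\delta)\alpha'\widehat G(y)/k(I)$. The factor 2 is thus lost only at the $t$ internal nodes that are not roots.

Expand the product over the roots, and use $\sum_Ik(I)\le2N$. The combined solution $\xi$ satisfies
$$\widehat F(\xi)\le\max\widehat F\le\rho\,\widehat F(\xi),\qquad\rho=2^tK(1-\delta)^{-2N}.$$
Define $B(h)$ by putting $\rho\widehat F(\xi)$ in place of the maximum in (1). This approach is $\rho$-tight, and $\rho\le2^tK+\varepsilon$ when $\delta$ is a small enough multiple of $\min(\varepsilon,1)$.

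Each routine makes polynomially many calls, and the recursion depth is bounded in terms of $N$. All iterates are integer points of the polymatroids, and added deposits are discarded after each round. So list lengths and bit lengths stay polynomial, as does the number of assignments $h$. ∎

### F. General fusion on one variable

**Corollary 1.** *For one variable, there is an $(N+\varepsilon)$-tight approach that runs in polynomial time even when $N$ is part of the input.*

*Proof.* Each non-constant summand is now a monomial $c\prod_ix_i(e)$, and Lemma 3 can be replaced by dynamic programming. Put $\theta=(1-\delta/N)^{-1}$. Consider the vectors $\xi_i=\lceil\theta^{r_i}\rceil\mathbf 1_e$, for integers $r_i\ge0$ with $\theta^{r_i}\le f_i(\{e\})$. For each value of $\sum_ir_i$, minimize $\sum_iL_i(\xi_i)$, adding one source at a time. Return the best of these vectors and $0$.

Rounding each positive integer $y_i(e)$ down to this grid does not increase any $L_i$, and it keeps at least a fraction $1-\delta$ of the product. The guarantee is therefore $(1-\delta,(1,\dots,1))$, and (3) gives the factor $N/(1-\delta)^2$. ∎

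This also bounds the upper posterior $\Pr_U(A)$ of any event $A$, provided that some $h$ has $l(h)>0$. Setting $w$ to zero outside $A\cup\{h\}$ lets the algorithm bound $\sup_x\sum_{\omega\in A}v_\omega/v_h$. That quantity lies between $\Pr_U(A)$ and $\Pr_U(A)/l(h)$, so the resulting factor is $(N+\varepsilon)/l(h)$. Appendix C shows that no constant factor holds for upper posteriors in general.

> **Example.** The greedy method gives all available mass to the hypothesis with the largest product. Let source 1 put mass $1/n$ on each of $\{0,1\},\dots,\{0,n\}$. Let source 2 be the point distribution proportional to $(2,n,\dots,n)$. The greedy method selects hypothesis $0$ and obtains $2/(n^2+2)$, while the optimum for $n\ge2$ is $n/(n^2+2)$. Its loss is unbounded, whereas the exchange algorithm stays within a factor $2+\varepsilon$.

## VI. Conclusion

This paper has classified fixed layouts by how tightly the odds against complete assignments can be bounded in polynomial time. For Dempster-Shafer models listed by their focal sets, and assuming $P\ne NP$, the thresholds are:

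- General fusion on one variable: exactly $N$.
- Separated layouts with $t=0$: exactly $K$.
- Other separated layouts: between $K$ and $2^tK\le K^2$.
- Layouts that are not separated: no constant factor.

The exact threshold for $t>0$ remains open. The algorithm also applies to probability intervals and to mass functions stored as full tables of size $2^M$, but the lower bounds are not claimed for those inputs.

## Appendix: The NP-hardness Results

### A. Proof of Theorem 1(b)

The starting point is a theorem of Feige, Lovász and Tetali [7], also used in [6]. Consider a family of sets, each of which covers exactly a fraction $1/n$ of a ground set. For all constants $c,\eta'>0$, it is NP-hard to distinguish the following cases:

- Some $n$ of the sets partition the ground set.
- For every $r\le cn$, any $r$ sets cover at most a fraction $1-(1-1/n)^r+\eta'$.

It may be assumed that every element is covered. It may also be assumed that $n$ is large, since bounded $n$ can be handled by exhaustive search.

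Let $A$ be the family. Let each ground element give equal mass to the collection of sets that contain it. This defines a Dempster-Shafer model $S$ on $A$ with $\mathrm{Pl}(\{a\})=1/n$. For any $\eta>0$, suitable $c$ and $\eta'$ turn the two cases into:

- **Yes:** $S$ contains the uniform distribution on some $n$-element set $A_0$.
- **No:** $\mathrm{Pl}(J)\le1-e^{-|J|/n}+\eta$ for all $J\subseteq A$.

In integrals and norms over $A$, each point will have measure $1/n$. Let $J,J_1,J_2,\dots$ be independent random focal sets of $S$.

**Lemma 5.** *In the no case, let $1\le r<p$ and $\theta=1-r/p$. For every $\psi\ge0$ on $A$,*
$$\Big(\mathbb E\max_{a\in J}\psi(a)^r\Big)^{1/r}\le c(r,p)\|\psi\|_p,\qquad c(r,p)=(\theta+\eta/\theta)^{1/r-1/p}.$$

*Proof.* Let $x\in S$ and $q=1/\theta$. Let $\phi:[0,\infty)\to[0,1]$ be the decreasing rearrangement of $nx$. Then
$$\int_0^\tau\phi\le1-e^{-\tau}+\eta$$
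at multiples of $1/n$, and so for all $\tau$ by concavity of the right side.

The function $\phi^{q-1}$ is an average of indicators of initial intervals. This and Young's inequality give
$$\int\phi^q\le\int\phi^{q-1}e^{-\tau}\,d\tau+\eta\le\Big(1-\frac1q\Big)\int\phi^q+\frac1{q^2}+\eta .$$
Hence $\|nx\|_q\le(\theta+\eta/\theta)^\theta$.

Choose the $x$ that sends the mass of each focal set to a maximizer of $\psi$ in that set. Then $\mathbb E\max_J\psi^r=\int nx\,\psi^r$, and Hölder's inequality finishes the proof. ∎

Let source $i$ have the proper ancestors $I_1\subset\dots\subset I_d$ in the forest, where $d\ge1$. Put $q_j=k(I_1)\cdots k(I_j)$. Let $p_j$ be the conjugate exponent of $q_j$, and put $p_{d+1}=1$.

Let $S^d$ be the Dempster-Shafer model on $A^d$ with the random focal set $J_1\times\dots\times J_d$. The mixed norm $\|\cdot\|_{q_1,\dots,q_d}$ takes the $q_1$-norm in the first coordinate, then the $q_2$-norm in the second, and so on.

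**Lemma 6.** *In the no case, every $x\in S^d$ satisfies*
$$\|n^dx\|_{q_1,\dots,q_d}\le\prod_{j=1}^dk(I_j)^{-1/q_j}+o(1),$$
*where the error depends only on $\eta$ and the layout, and vanishes as $\eta\to0$.*

*Proof.* Put $c_j=c(p_{j+1},p_j)$. For $g\ge0$ on $A^j$, the claim is that
$$\Big(\mathbb E\max_{J_1\times\dots\times J_j}g^{\,p_{j+1}}\Big)^{1/p_{j+1}}\le c_1\cdots c_j\,\|g\|_{p_1,\dots,p_j}.$$

The case $j=1$ is Lemma 5. For $j>1$, condition on $J_1,\dots,J_{j-1}$, and apply Lemma 5 to
$$\psi(a)=\max_{J_1\times\dots\times J_{j-1}}g(\cdot,a).$$
Since $p_{j+1}<p_j$, Jensen's inequality bounds the left side by $c_j(\int\mathbb E\,\psi^{p_j})^{1/p_j}$. Applying the induction hypothesis for each $a$ proves the claim.

Now take $j=d$. For $x\in S^d$, the integral $\int n^dx\,g$ is at most $\mathbb E\max g$. Mixed norms with conjugate exponents are dual [16], so $\|n^dx\|_{q_1,\dots,q_d}\le c_1\cdots c_d$.

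Finally, $1-p_{j+1}/p_j\le1/q_j$. With $1/q_{d+1}=0$, the limit of $c_1\cdots c_d$ as $\eta\to0$ is therefore at most
$$\prod_jq_j^{-(1/q_j-1/q_{j+1})}=\prod_jk(I_j)^{-1/q_j}.\qquad∎$$

*The instance.* There is nothing to prove if $K=1$. Otherwise, choose for each internal node $I$ one variable $z$ with $\mathrm{src}(z)=I$, and give it the domain $A\cup\{*\}$. All other variables have the domain $\{*\}$, and all tables equal 1. Let $h$ assign $*$ to every variable.

Put $T=\lceil n^{N^2}/\eta\rceil$. A source with $d\ge1$ proper ancestors puts mass $1/(1+T)$ on $\{h_i\}$, and distributes the rest according to $S^d$. A choice for this source amounts to a choice of $x_i\in S^d$. Write $\phi_i=n^dx_i$.

All sources of a tree share its root variable. So in an assignment of positive weight, the chosen variables of that tree are either all $*$ or all in $A$. It follows that
$$\frac Z{v_h}=\prod_{I\text{ an internal root}}(1+T_IF_I),\qquad F_I=\int\prod_{i\in I}\phi_i,$$
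where the integral runs over the chosen variables of the tree. The known constant $T_I$ is $T^{|I|}$ times a power of $n$ with exponent at least $-N^2$. In particular, $T_I\ge1/\eta$.

*The yes case.* Each $\phi_i$ can be the indicator of $A_0^d$. Then $F_I=1$, and $\mathrm{Odds}(h)\ge\prod_IT_I$.

*The no case.* Let $q_{i,I'}$ be the exponent of source $i$ at its ancestor $I'$. Its reciprocal is the probability that a uniformly random descent from $I'$ ends at $i$. Hence $\sum_{i\in I'}1/q_{i,I'}=1$.

Apply Hölder's inequality to one variable at a time, from the bottom of the tree to the top. This bounds $F_I$ by the product of the mixed norms of the $\phi_i$. Lemma 6 then gives
$$F_I\le\prod_{I'\subseteq I}\ \prod_{i\in I'}k(I')^{-1/q_{i,I'}}+o(1)=\prod_{I'\subseteq I}\frac1{k(I')}+o(1),$$
where $I'$ ranges over internal nodes. Therefore $\mathrm{Odds}(h)\le(1/K+o(1))\prod_IT_I$.

For $\rho<K$ and small enough $\eta$, a $\rho$-tight approach distinguishes the two cases. ∎

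### B. Proof of Theorem 1(c)

A Label Cover instance has a bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a set of allowed label pairs on each edge. By the PCP theorem and parallel repetition [17], for each $\gamma>0$ it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can be.

Let sources $i$ and $j$ violate separation. Take a shortest path $z_0,\dots,z_r$ from $X_i\setminus X_j$ to $X_j\setminus X_i$ that avoids $X_i\cap X_j$. Then $X_i$ meets the path only in $z_0$, and $X_j$ meets it only in $z_r$.

Give $z_0,\dots,z_{r-1}$ the domain $(U\times\Sigma)\cup\{*\}$, and give $z_r$ the domain $(U'\times\Sigma')\cup\{*\}$. All other variables have the domain $\{*\}$.

Attach the indicator of equality to each of the first $r-1$ edges of the path. To the last edge attach the following function:

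- It is 1 at $(*,*)$, and 0 if exactly one argument is $*$.
- At $((u,\sigma),(u',\sigma'))$, it counts the edges between $u$ and $u'$ that allow $(\sigma,\sigma')$.

Assign each path edge to a scope that contains it. This scope cannot be $X_i$ or $X_j$. Make each table, and each source other than $i$ and $j$, the product of the functions assigned to it. For a source, normalize this product to a single distribution.

Source $i$ puts mass $1/2$ on $\{*\}$ and mass $1/(2|U|)$ on each $\{u\}\times\Sigma$. Source $j$ is defined in the same way from $U'$ and $\Sigma'$.

A choice of $x_i$ and $x_j$ is an independent random labeling of the vertices. For the assignment $h$ that is $*$ everywhere, it follows that
$$\mathrm{Odds}(h)=\frac{\text{the maximum number of satisfied edges}}{|U|\,|U'|}.$$
A $\rho$-tight approach therefore distinguishes the two cases when $\gamma<1/\rho$. ∎

### C. Upper posteriors

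Unless $P=NP$, upper posteriors admit no constant factor even for two sources on one variable.

Satisfiability remains NP-complete when each clause has only positive or only negative literals [18]. Take such a formula, with $m_1\ge1$ positive clauses and $m_2\ge1$ negative clauses. Let the hypotheses be its variables together with $h$. Each source puts mass $\kappa$ on $\{h\}$. Source 1 spreads its remaining mass evenly over the variable sets of the positive clauses, and source 2 does the same for the negative clauses.

The two sources can have disjoint supports outside $h$ exactly when the formula is satisfiable. In that case $\Pr_U(\{h\})=1$.

Otherwise, the agreement $\sum_{\omega\ne h}x_1(\omega)x_2(\omega)$ is at least $(1-\kappa)^2/(m_1m_2)$, because its minimum is attained when each clause sends all of its mass to one variable. Then
$$\Pr\nolimits_U(\{h\})\le\frac{m_1m_2\kappa^2}{(1-\kappa)^2},$$
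and a choice of $\kappa$ with polynomially many bits makes this exponentially small. ∎
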